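\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,geometry,url}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Len}{\mathcal{L}}

\title{Negative Cost Majority Attacks Without Congestion or Incumbency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gans and Halaburda showed that a majority attack on a Proof of Work blockchain has negative net cost if blocks are congested and the attacker already runs a large enough share of the hash power. We show that neither is necessary when difficulty adjusts and the attacker chooses its timestamps, even if these must be in order and cannot lie in the future. For long difficulty epochs, we give a weaker condition for a negative cost attack. If costs are convex and honest miners retain more than $36/55$ of the initial hash power, the condition is asymptotically exact among attacks that start from an on-schedule chain and succeed with probability one. Without fees, an outsider with linear costs can pay up to the golden ratio times the break-even price of hash power and still gain. With epochs of 2016 blocks, the critical multiple lies between $1.4$ and $1.63$. As in the earlier work, net cost covers the period of the attack and holds the exchange rate fixed.
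\end{abstract}

\newpage

\section{Introduction}

Permissionless blockchains in the tradition of \citet{nakamoto} let anyone write to the ledger and settle disagreements in favor of the branch that embodies the most work. Whoever outspends the other miners can therefore replace their blocks. The protocol deters this only to the extent that doing so loses money.

It may not. \citet{budish} observed that a successful attacker collects the rewards on its own branch, and that these can offset its entire outlay (see also \citealp{moroz}). \citet{gh} went further. An incumbent who withdraws from the public chain can overtake it with a branch that grows more slowly than usual, and slower blocks carry higher fees. Their main result, Proposition~1, gives a threshold below one half such that a miner with a larger share gains from attacking even when there is nothing to double-spend.

That result has limits, which its authors spell out. It needs congested blocks and a large incumbent. An outsider faces a positive cost, and so does an incumbent whose place is promptly taken by entrants. They find that difficulty adjustment leaves these conclusions intact.

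We show that difficulty adjustment removes these limits once one allows for the fact that the attacker writes the timestamps on its own branch. Branches are compared by work, but rewards are paid by the block. By dating a single block at the time it plans to publish, the attacker divides the same work among more blocks. With $h$ times the network's initial hash power, it can produce blocks at
\begin{equation}\label{rho}
\rho(h)=\frac{h+\sqrt{h^2+4h}}{2}
\end{equation}
times the normal rate for about one difficulty epoch. The attack of Gans and Halaburda produces them at rate $h$.

Our main result, Proposition~\ref{main}, has two parts. First, for long epochs, their condition for a negative cost attack can be weakened by replacing the block rate $h$ with $\rho(h)$. Second, if costs are convex and honest miners retain more than $36/55$ of the initial hash power, it cannot be weakened further. No adaptive choice of hash power, timestamps and publication time does asymptotically better, among attacks that build one branch from an on-schedule tip and succeed with probability one. This range includes every miner with a share of at most one third, and every outsider.

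The difference is large. With quadratic costs and fees equal to 5\% of revenue, their attack needs a share above 43\%, while 25\% suffices for ours when epochs are long. Without fees, their attack never has negative cost, while ours does even for an outsider who pays 40\% more than the break-even price for hash power.

Manipulating timestamps to lower difficulty is not our idea. It underlies the time warp attack and the variants described by \citet{zawy}, and \citet{dd} show by simulation that it can greatly increase the returns to selfish mining. What we add is the optimal attack when timestamps must be in order, a matching lower bound on cost, and the resulting test for which miners will attack.

Section 2 sets out the benchmark and Section 3 defines attacks. Section 4 derives their cost and compares the result with earlier work. Section 5 treats entry, delayed chains and other difficulty rules, and Section 6 concludes.

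\section{Benchmark Outcome Without an Attack}

We use the model of \citet{gh}. Units are chosen so that, in the benchmark, total hash power, difficulty, the mean time between blocks and the revenue per block all equal one. Hash power $h$ finds blocks of difficulty $D$ at Poisson rate $h/D$, and each such block carries work $D$.

The prospective attacker, $A$, has a continuous, non-decreasing flow cost $c(h)$ with $c(0)=0$. In the benchmark it supplies the amount $h^*<1$ that maximizes $h-c(h)$, and earns $\pi=h^*-c(h^*)\ge0$. An outsider has $h^*=\pi=0$. Write
\[
k(h)=c(h)+\pi
\]
for the cost of hash power including forgone profit. Optimality of $h^*$ gives $k(h)\ge h$.

As in their analysis, fees depend on the rate at which blocks are produced. A chain growing at rate $\lambda$ pays its miners the flow
\[
G(\lambda)=R\lambda+F(\lambda),
\]
where $R\in(0,1]$ is the block reward, and the fee flow $F$ is concave and non-decreasing with $F(0)=0$ and $F(1)=1-R$.\footnote{If a block collects fees $\Phi(s)$ when the mean interval between blocks is $s$, with $\Phi$ concave, non-decreasing and zero at zero, then $F(\lambda)=\lambda\Phi(1/\lambda)$ is concave and non-decreasing.} Without congestion there are no fees and $G(\lambda)=\lambda$. In every case $G$ is strictly increasing and concave, $G(1)=1$, and its slope is at most one on $[1,\infty)$.

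Blocks are grouped into epochs of $N$ blocks. The \emph{span} of an epoch is the timestamp of its last block minus that of the preceding epoch's last block, divided by $N$. After an epoch with span $y$, difficulty is divided by
\[
\chi(y)=\min\{4,\max\{1/4,y\}\}.
\]
This is the rule in their Section 5.2, together with Bitcoin's limit of a factor of four. Timestamps must be non-decreasing along a chain, and none may exceed the time at which its block is published.\footnote{Bitcoin's actual rules allow some timestamps to be out of order, which is what the time warp exploits. Our attack makes no use of this. Our lower bound concerns the stricter rule in the text.}

The chain is \emph{on schedule} if difficulty is one, the tip bears the current time, and the $j<N$ blocks so far in the current epoch have taken $j$ units of time. This is the average state from which Gans and Halaburda start their attack.

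\section{Description of an Attack}

At time $0$, with the chain on schedule, $A$ starts a private branch at the tip. It chooses its hash power $h_t$ and its timestamps in light of everything it has observed. The public branch is mined with hash power $\beta\in[1-h^*,1]$. Here $\beta=1-h^*$ if nobody enters, and $\beta=1$ if entrants replace $A$ at once. Each branch adjusts its own difficulty.

Let $W_t$ and $B_t$ be the work added to the private and public branches by time $t$, and let $D_t$ be the private difficulty. A \emph{majority attack} publishes the whole private branch at a stopping time $\sigma$ at which, with probability one, its timestamps are valid and $W_\sigma>B_\sigma$. We require its expected duration $\Len=\E\sigma$ and its expected outlay to be finite. Its \emph{net cost} is
\begin{equation}\label{net}
C=\E\int_0^\sigma\big[k(h_t)-G(h_t/D_t)\big]\,dt .
\end{equation}
If $V_{attack}\ge0$ is the private benefit from attacking, the incentive compatibility constraint is $C\ge V_{attack}$. An \emph{equilibrium without a majority attack} requires this constraint to hold for every miner, every attack and every on-schedule state.

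We will use two facts. First, $W_t-\int_0^t h_s\,ds$ is a local martingale with predictable quadratic variation $\int_0^t h_sD_s\,ds$, and $\E W_\sigma=\E\int_0^\sigma h_t\,dt$ at any stopping time. The same is true of the public branch, and the two martingales are orthogonal. Second, a branch that has gained work $X$ since the fork has
\begin{equation}\label{diff}
\text{difficulty}\ \le\ 4+4X/N .
\end{equation}
This is because the first adjustment leaves difficulty at most $4$, and each later one at most quadruples the difficulty of $N$ blocks that are counted in $X$.

\section{Costs of a Majority Attack}

\subsection{Linear mining costs}

The mechanism is easiest to see with no fees and no randomness. Let an outsider start one block before the end of an epoch, planning to publish after time $xN$. It gives that block the planned publication time. The epoch then has a span of about $1+x$, so the next $N$ blocks have difficulty $1/(1+x)$. To match the public branch, their work must satisfy
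\[
\frac{N}{1+x}=xN .
\]
Thus $1/x=\varphi$, where $\varphi=(1+\sqrt5)/2$ is the golden ratio. The outsider does the same work as the honest miners and is paid for $\varphi$ times as many blocks.

With hash power $h$, the equation becomes $1/(1+x)=hx$, and the block rate $1/x$ is the function $\rho(h)$ in \eqref{rho}. It satisfies $\rho^2=h(1+\rho)$. It is increasing and concave, $\rho(h)/h$ is decreasing and exceeds one, and
\[
\rho(1/2)=1,\qquad \rho(36/55)=6/5,\qquad \rho(1)=\varphi .
\]

\subsection{Rewards collected during an attack}

In the random race the attacker may be behind at the planned time. The following \emph{post-dating attack} allows for this. Fix $h>\beta$ with $h\ge1/2$, and put $\rho=\rho(h)$ and $T=1+N/\rho$. Start when one block remains in the epoch, mine with constant hash power $h$, and give every block the timestamp $T$. Publish at the first time $\sigma\ge T$ at which $W_\sigma>B_\sigma$.

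\begin{lemma}\label{attack}
If $N>4h/(h-\beta)$, the post-dating attack succeeds with probability one, and
\begin{equation}\label{length}
\Big(h-\beta-\frac{4h}{N}\Big)\Len\ \le\ (h-\beta)T+4+\frac{(h+\beta)(2+hT/N)}{2(h-\beta)} .
\end{equation}
Its expected revenue is at least
\begin{equation}\label{revenue}
G(\rho)\Big(\frac{N-\sqrt N/2}{\rho}-\frac1h\Big).
\end{equation}
These bounds also hold if public hash power varies over time but never exceeds $\beta$.
\end{lemma}

\begin{proof}
The first private block closes an epoch with span $1+1/\rho\le2$. The next $N$ blocks therefore have difficulty $\rho/(1+\rho)=h/\rho$ and arrive at rate $\rho$. Let $\xi$ be the time needed for the first block and $\Gamma$ the time needed for the next $N$. Then $\E\xi=1/h$, and $\Gamma$ has mean $N/\rho$ and standard deviation $\sqrt N/\rho$. The time in $[0,T]$ during which revenue flows at rate $G(\rho)$ is at least $\min\{T,\Gamma\}-\xi$. Since $T\ge\E\Gamma$,
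\[
\E\min\{T,\Gamma\}\ \ge\ \E\Gamma-\tfrac12\E|\Gamma-\E\Gamma|\ \ge\ (N-\sqrt N/2)/\rho .
\]
This proves \eqref{revenue}.

Next, let $Z$ be the martingale part of $B-W$, so that $B_T-W_T\le Z_T-(h-\beta)T$. By \eqref{diff},
\[
\E Z_T^2\le (h+\beta)\int_0^T\Big(4+\frac{4ht}{N}\Big)dt=2(h+\beta)T\Big(2+\frac{hT}{N}\Big).
\]
The inequality $(z-a)^+\le z^2/(4a)$, valid for $a>0$, shows that $\E(B_T-W_T)^+$ is at most the last term of \eqref{length}.

Finally, let $\sigma'=\min\{\sigma,u\}$ for a constant $u\ge T$. If $A$ leads at time $T$, then $\sigma'=T$. Otherwise its lead at $\sigma'$ is at most the work of one private block, which is at most $4+4W_{\sigma'}/N$. In both cases the lead grows between $T$ and $\sigma'$ by at most $(B_T-W_T)^++4+4W_{\sigma'}/N$. Taking expectations,
\[
(h-\beta)(\E\sigma'-T)\le \E(B_T-W_T)^++4+\frac{4h}{N}\,\E\sigma' .
\]
Rearranging and letting $u\to\infty$ gives \eqref{length}. In particular, $\sigma$ is finite with probability one.
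\end{proof}

One might expect to do better by lowering difficulty several times and raising it again just before publication. The next lemma shows that such plans can help only if they yield a block rate of at most $6/5$.

\begin{lemma}\label{blocks}
Suppose a branch extends an on-schedule tip by $n$ blocks with total work $W$, and none of its timestamps exceeds $T$. Then
\[
n^2\le W(n+T)\qquad\text{or}\qquad N<n\le\tfrac65\,T .
\]
\end{lemma}

The proof is in the Appendix. For $T>0$, the first alternative says that $n\le T\rho(W/T)$. The second cannot be dropped. Three epochs whose difficulties are set by the spans $2$, $1.25$ and $0.7$ give $(n,W,T)\approx(3,\,1.47,\,2.95)N$, which violates the first.

\subsection{General mining costs}

Define
\begin{equation}\label{Lambda}
\Lambda=\inf_{h\ge\max\{1/2,\,\beta\}}\big\{c(h)+\pi-G(\rho(h))\big\}.
\end{equation}
This is finite, because $k(h)\ge h$ and $G(\rho(h))\le\rho(h)\le h+1$ on this range. We can now state the main result.

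\begin{proposition}\label{main}
\begin{enumerate}
\item[(i)] If $\Lambda<0$, there is a $\delta>0$ such that, for all sufficiently large $N$, miner $A$ has a majority attack with $C\le-\delta N$. An equilibrium without a majority attack then fails to exist even if $V_{attack}=0$.
\item[(ii)] If $c$ is convex and $\beta>36/55$, then for every $N$, every majority attack from an on-schedule state satisfies
\[
\frac{C}{\Len}\ \ge\ \Lambda-\frac{4}{(\beta-36/55)N}.
\]
Moreover, the infimum of $C/\Len$ over these attacks converges to $\Lambda$ as $N\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $h>\beta$ with $h\ge1/2$. For the post-dating attack, $\Len\ge T$ and \eqref{length} give $\Len=N/\rho(h)+O(1)$. Together with \eqref{revenue}, this yields
\[
C/\Len\le k(h)-G(\rho(h))+O(N^{-1/2}).
\]
By continuity, the infimum in \eqref{Lambda} is approached by such values of $h$. This proves (i). It also shows that the convergence in (ii) follows from the inequality, to which we now turn.

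Take any attack, and let $n$ be the number of blocks it publishes. Its average hash power is $\bar h=\E W_\sigma/\Len$. Since $W_\sigma>B_\sigma$ and $\E B_\sigma=\beta\Len$, we have $\bar h\ge\beta$. Put
\[
\Psi(T,W)=T\rho(W/T)=\tfrac12\big(W+\sqrt{W(W+4T)}\big),
\]
which is concave. Let $\varepsilon=\beta-36/55$ and $M_t=B_t-\beta t$. We claim that, on every path,
\begin{equation}\label{path}
n\le\Psi(\sigma,W_\sigma)+\frac{M_\sigma^2}{\varepsilon(N+B_\sigma)} .
\end{equation}
Suppose that $n>\Psi(\sigma,W_\sigma)$, since otherwise there is nothing to show. Lemma~\ref{blocks} gives $N<n\le\frac65\sigma$. Then $\rho(W_\sigma/\sigma)<\frac65$, so $B_\sigma<W_\sigma<\frac{36}{55}\sigma$ and $N+B_\sigma<2\sigma$. Because $\rho(h)/h\ge\frac{11}{6}$ for $h\le\frac{36}{55}$, we also have $\Psi(\sigma,W_\sigma)\ge\frac{11}{6}B_\sigma$. Hence
\[
n-\Psi(\sigma,W_\sigma)\le\tfrac{11}{6}\big(-M_\sigma-\varepsilon\sigma\big)\le\frac{11M_\sigma^2}{24\,\varepsilon\sigma}\le\frac{M_\sigma^2}{\varepsilon(N+B_\sigma)},
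\]
which proves the claim.

Let $D^B_t$ be the public difficulty. The process $M_t^2-\int_0^t\beta D^B_s\,ds$ is a local martingale, and $1/(N+B_t)$ is non-increasing. Integration by parts, localization and Fatou's lemma therefore give
\[
\E\frac{M_\sigma^2}{N+B_\sigma}\le\E\int_0^\sigma\frac{\beta D_t^B}{N+B_t}\,dt\le\frac{4\Len}{N},
\]
where the last step uses \eqref{diff}. Taking expectations in \eqref{path} and applying Jensen's inequality to $\Psi$,
\[
\E n/\Len\le\rho(\bar h)+4/(\varepsilon N).
\]

Now $\E n=\E\int_0^\sigma(h_t/D_t)\,dt$. Jensen's inequality for the average $\Len^{-1}\E\int_0^\sigma(\cdot)\,dt$, applied to both terms of \eqref{net}, gives
\begin{equation}\label{jensen}
C/\Len\ge k(\bar h)-G(\E n/\Len).
\end{equation}
Since $\rho(\bar h)\ge1$ and $G$ is increasing with slope at most one on $[1,\infty)$, the right-hand side is at least $k(\bar h)-G(\rho(\bar h))-4/(\varepsilon N)$. The result follows from $\bar h\ge\beta$.
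\end{proof}

In our notation, Gans and Halaburda obtain a negative cost when $G(h)>k(h)$ for some $h\ge\max\{1/2,1-h^*\}$. Their threshold is the share at which this test breaks even. Since $G(\rho(h))>G(h)$, we have $\Lambda<0$ without entry whenever their test is met, and also when it only breaks even. So for long epochs, part (i) contains their Proposition~1 and goes strictly beyond it. The gain must come from difficulty adjustment. With difficulty fixed, $n=W_\sigma$, and \eqref{jensen} shows that no attack by a minority miner with convex costs improves on their test.

As an example, let $c(h)=h^2/(2\alpha)$ with $\alpha\le1/2$, and suppose nobody enters. Then $h^*=\alpha$ and $k(h)=h+(h-\alpha)^2/(2\alpha)$.

Without fees, their test fails for every $\alpha$. For $\alpha\le1/3$, the infimum in \eqref{Lambda} is attained at $h=1-\alpha$, because $k'\ge2$ and $\rho'\le4/3$ on the relevant range. For larger $\alpha$, we have $k(1-\alpha)<1$ and so $\Lambda<0$. The exact threshold for long epochs therefore solves
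\[
\alpha^2+(1-\alpha)^2=2\alpha\,\rho(1-\alpha),
\]
and lies between $0.238$ and $0.239$.

If fees are 5\% of revenue, then $G(h)-h\le0.05(1-h)^+$. Their test requires $(1-2\alpha)^2<0.1\alpha^2$, and hence $\alpha>0.43$. By contrast, $\alpha=1/4$ gives $k(3/4)=1.25$ and $G(\rho(3/4))>1.30$, so that $\Lambda<0$.

\subsection{Costs of an outside attack}

Gans and Halaburda single out the purely outside attack as the case in which net cost stays positive under congestion. In fact an outsider can gain with or without congestion, and can do so at a cost disadvantage. Let $c(h)=\kappa h$ with $\kappa\ge1$, so that $\kappa=1$ is the break-even price of hash power.

\begin{proposition}\label{outside}
Consider an outsider with $c(h)=\kappa h$, attacking from an on-schedule state.
\begin{enumerate}
\item[(i)] If $\kappa<G(\varphi)$, some majority attack has negative net cost for all large $N$. If $\kappa>G(\varphi)$, every majority attack has positive net cost for all large $N$. The critical value satisfies $G(\varphi)\ge1+(\varphi-1)R>1$, and equals $\varphi$ when there are no fees.
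\item[(ii)] If $N=2016$ and there are no fees, some attack has negative net cost when $\kappa\le1.4$, and none does when $\kappa\ge1.63$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $\beta=1$. For $h\ge1$ we have $G(\rho(h))\le G(\varphi h)\le hG(\varphi)$, with equality at $h=1$. Thus $\Lambda<0$ if $\kappa<G(\varphi)$, and $\Lambda=\kappa-G(\varphi)$ otherwise. Part (i) follows from Proposition~\ref{main} and $F(\varphi)\ge F(1)$.

For (ii), take $h=4/3$, so that $\rho=2$ and $T=1009$. Then \eqref{length} gives $\Len<1058$, and the expected outlay is below $1411\kappa$. By \eqref{revenue}, expected revenue exceeds $1992$, which is more than $1.4\times1411$. In the other direction, Proposition~\ref{main}(ii) gives $C/\Len\ge\kappa-\varphi-0.006$ for $\kappa\ge\varphi$. This is positive when $\kappa\ge1.63$.
\end{proof}

With ten-minute blocks, the attack in (ii) lasts about a week and collects about two weeks of block rewards. The opposite conclusion in Section 5.2 of \citet{gh} arises because the attacker there reports the times at which its blocks are actually found. Its extra hash power then raises its difficulty.

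\subsection{Comparison with selfish mining and timestamp attacks}

Selfish mining \citep{es} also draws its profit from difficulty adjustment, as \citet{gpm} emphasize. So does switching hash power off and on across epochs \citep{fiat,gs}. These strategies lower the public difficulty, which is open to all miners, including entrants. The post-dating attack keeps almost all the cheap blocks for the attacker.

The closest work concerns timestamps. \citet{zawy} describes how a majority can obtain excess blocks on a private chain by moving timestamps forward, and obtain far more if they may also move backward. \citet{dd} simulate selfish mining with false timestamps under several difficulty rules. \citet{ysz} document profitable timestamp manipulation on Ethereum. \citet{bahack} and \citet{bs} manipulate the difficulty of a private chain so that a small classical or quantum miner can overtake the public one, and the latter also study the block rewards collected. We are not aware of an earlier optimality result such as Lemma~\ref{blocks} or Proposition~\ref{main}(ii).

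\section{Model Extensions}

\subsection{Miners adjusting their participation}

In \citet{gh}, prompt entry defeats the negative cost attack by restoring public hash power to one. It need not defeat ours. Lemma~\ref{attack} with $\beta=1$ covers every path of entry up to that level. For long epochs, a miner therefore gains against all such paths whenever
\[
c(1)+\pi<G(\varphi).
\]
In the free entry model with $c(h)=h$, every miner satisfies this condition, however small its share. In the quadratic example without fees, it holds when $\alpha>\varphi-\sqrt\varphi\approx0.346$.

Net cost as defined in \eqref{net} omits what happens after publication. The post-dating attack leaves behind a higher difficulty. At a fixed exchange rate, this costs $A$ at most $\pi$ per unit of time while it lasts, since $A$ can stop mining. The omission is thus harmless for outsiders and for the free entry model, where $\pi=0$. A miner with positive rents who counted these later losses could require a larger share than our examples indicate.

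\subsection{Attacks when the chain is behind schedule}

So far the chain has been on schedule when the attack begins. If incentive compatibility must hold after every history, the threshold vanishes for all cost functions.

\begin{proposition}\label{stall}
Let $N\ge5$. Every miner, whatever its share and cost function, has a majority attack with negative net cost after a sufficiently long interval in which no block is found.
\end{proposition}

\begin{proof}
Start on schedule at the beginning of an epoch, and suppose that no block is found for time $4mN$, where $m$ is an integer. This has probability $e^{-4mN}>0$. Fix $h$ with $h(1-4/N)>\beta$. The attacker now mines from the tip with hash power $h$. It stamps the blocks of its $i$th epoch with $4N\min\{i,m\}$, and publishes once it has at least $mN$ blocks and is ahead.

Difficulty falls by a factor of four in each of these $m$ epochs, so the first $mN$ blocks have total work below $4N/3$. Measure time from the launch. By \eqref{diff}, for $t\le\sigma$,
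\[
W_t\le 4N/3+B_t+4+4W_t/N .
\]
Taking expectations at $\min\{\sigma,u\}$ and letting $u\to\infty$ gives $(h-\beta-4h/N)\Len\le4N/3+4$. The cost $k(h)\Len$ is thus bounded independently of $m$, while expected revenue is at least $RmN$.
\end{proof}

These histories are far too rare to matter in practice. They do show that Proposition~\ref{main}(ii) needs a restriction on the initial state.

\subsection{Other difficulty rules}

Could a different rule restore a positive cost for outsiders? Let a rule assign to the $i$th block after time $0$ a difficulty $D_i$ that depends on the preceding timestamps $0\le s_1\le\dots\le s_{i-1}$, with $D_1=1$. Call it \emph{regular} if it meets four conditions:
\begin{enumerate}
\item[(a)] Each $D_i$ is continuous in the timestamps.
\item[(b)] There is a $K\ge2$ such that $D_{i+1}\le KD_i$ always holds.
\item[(c)] If all timestamps are zero, then $D_i\ge1$ for all $i$.
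\item[(d)] For some $d<1$ and some integer $L \geq 1$, there is a sequence of timestamps with $s_i\le i+L$ for all $i$ and $D_i\le d$ for all $i>L$.
\end{enumerate}
Condition (d) says that the chain can settle at a lower difficulty while falling only a bounded time behind schedule. The rule of Section 2, started on schedule, is regular. So is the exponential rule $D_{i+1}=2^{(i-s_i)/\eta}$ for any $\eta>0$. Take $s_i=i+N$ in the first case and $s_i=i+1$ in the second.

For the next result we let the attacker fork from an earlier block.

\begin{proposition}\label{rules}
Suppose the difficulty rule is regular, there are no fees, and an outsider has $c(h)=h$. At any large integer time $T$ at which the public chain has gained no more than its expected work $T$, the outsider has a majority attack, forking from the tip of time $0$, with net cost at most $-\log_K T+O(1)$.
\end{proposition}

\begin{proof}
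Let $J=\lfloor\log_K((1-d)T)\rfloor-L-2$, and take $T$ so large that $J\ge1$ and $T>2L$. Consider a branch of $T+J$ blocks whose first $T-L$ timestamps are those in (d) and whose remaining timestamps equal $T$. By (b) and (d), its work is at most
\[
K^L+dT+K^{L+J+1}\le dT+K^{L+J+2}\le T .
\]
Multiply all its timestamps by a factor between zero and one. When the factor is zero, the work is at least $T+J$ by (c). By (a), some factor makes the work exactly $T+1$.

At time $T$ the attacker starts mining this branch with hash power $h$. If it is not ahead on completion, it adds blocks stamped $T$ until it is. Let $Y_t$ be the public work added since the launch. An extra block is found at time $t$ only if $T+1\le W_{t-}\le T+Y_t$. In that case $Y_t\ge1$, and (b) gives $W_t\le(1+K)W_{t-}$. Throughout the attack, therefore,
\[
W_t\le(T+1)\big(1+(1+K)Y_t\big).
\]
Take expectations at truncated stopping times, as before. For $h>(T+1)(1+K)$, this shows that $\Len$ is finite and that
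\[
h\Len\le\frac{T+1}{1-(T+1)(1+K)/h}.
\]
For large $h$, the expected outlay $h\Len$ is at most $T+2$. Revenue is at least $T+J$, so $C\le2-J$.
\end{proof}

This result relies on unlimited hash power being available at the break-even price. That is the case in which \citet{budish} finds a net cost of zero. Under any regular rule, the net cost in this case is unbounded below.

\section{Conclusion}

When difficulty adjusts, a negative cost majority attack needs neither congestion nor a large incumbent. What matters is whether a miner's cost of matching the rest of the network, including forgone profit, is below the revenue from blocks produced at rate $\rho(h)$. For long epochs and convex costs, this test is exact for on-schedule attacks as long as honest miners retain more than $36/55$ of the hash power. Below that level we have proved only that it is sufficient. Our lower bound also leaves out attacks that may be abandoned, and a full equilibrium with reactions after the attack remains to be analyzed.

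The attack we describe would be conspicuous, since it rewrites about a week of history. A fall in the exchange rate or a refusal by users to accept the new branch could well deter it. Both are outside the protocol. Gans and Halaburda concluded that such forces are needed to restrain large incumbents, and our results show that they are needed against small miners and outsiders too.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{blocks}]
Divide $n$, $W$ and $T$ by $N$, so that lengths are measured in epochs. Let $y_1,y_2,\dots$ be the spans that determine the difficulties of blocks in the branch. These difficulties are $D_0=1$ and $D_i=D_{i-1}/\chi(y_i)$. Because the tip is on schedule, the block that closes span $y_i$ has timestamp equal to the length of the branch up to that block plus $\sum_{l\le i}(y_l-1)$. Note also that
\begin{equation}\label{log}
\log\chi(y)\le y-1\qquad\text{for all }y\ge0 .
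\end{equation}

\medskip\noindent\emph{Step 1: Removing the initial segment.}
If no block has difficulty below one, then $W\ge n$ and the first alternative holds. Otherwise let $p$ be the first index with $D_p<1$. Let $z$ be the length of the branch before that difficulty takes effect, and put $a=1/D_p>1$.

By \eqref{log}, $\sum_{l<p}(y_l-1)\ge-\log D_{p-1}\ge1-D_{p-1}$. Since $\chi(y_p)=aD_{p-1}>1$, we have $y_p\ge aD_{p-1}$. Hence
\[
\sum_{l\le p}(y_l-1)\ge D_{p-1}(a-1)\ge a-1 .
\]
Let $n'$ and $W'$ be the length and work of the rest of the branch. Put $S=\sum_{l>p}y_l$ and $T'=a-1+S$. Then
\[
n=z+n',\qquad W\ge z+W',\qquad T\ge z+T' .
\]
By the Cauchy--Schwarz inequality, $n^2\le W(n+T)$ follows from
\begin{equation}\label{reduced}
n'^2\le W'(n'+T').
\end{equation}

If $n'\le1$, then $W'=n'/a$ and $T'=a-1$. Inequality \eqref{reduced} becomes $(a-1)(1-n')\ge0$, which holds. So suppose that $n'>1$, and hence $n>1$. We may assume that $n>\frac65T$, since otherwise the second alternative holds. It follows that $T'\le\frac56n'$.

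\medskip\noindent\emph{Step 2: A linear inequality.}
Put $m=n'-1$ and write $W'=(1+w)/a$. Thus $w$ is the work in the last $m$ units of the branch, relative to difficulty $D_p$. The right-hand side of \eqref{reduced} is $(1+w)(m+a+S)/a$. This decreases in $a$, and $a\le1+\frac56n'-S$. It is enough to verify \eqref{reduced} at this largest value of $a$. With $q=6(m+1)/11$, the required inequality rearranges to
\begin{equation}\label{linear}
w+qS\ \ge\ m\big(1+\tfrac56q\big).
\end{equation}

If $m\le1$, then $w=m/\chi(S)$ and $m\le q\le12/11$, so the right-hand side is below $2m$. When $S<1/4$, we have $w=4m$. When $S\ge1/4$, we have $w+qS\ge m/S+qS\ge2\sqrt{mq}\ge2m$. This proves \eqref{linear} for $m\le1$.

\medskip\noindent\emph{Step 3: A lower bound on $w$ for $m\ge1$.}
Let $\gamma$ take the values in the table below at $m=1,\dots,5$, be linear between them, and be constant for $m\ge5$. The function $g$ is defined in Step 4.
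\[
\begin{array}{l|ccccc}
m&1&2&3&4&5\\\hline
\gamma(m)&0&0.560&0.777&0.893&0.970\\
\text{upper bound on }g(m)&-0.162&0.382&0.656&0.804&0.881
\end{array}
\]
We claim that
\begin{equation}\label{gamma}
\log w+S-m\ge\gamma(m).
\end{equation}

First let $m\le5$ be an integer, and relabel the spans in $S$ as $y_1,\dots,y_m$. Then $w=\sum_{i=1}^m\prod_{l\le i}\chi(y_l)^{-1}$. Take positive weights $v_i$ that sum to one, and let $\omega_l=\sum_{i\ge l}v_i$. Concavity of the logarithm gives
\[
\log w\ge-\sum_iv_i\log v_i-\sum_l\omega_l\log\chi(y_l).
\]
Considering $y\le1/4$ and $y\ge1/4$ separately shows that
\[
y-\omega\log\chi(y)\ \ge\ \psi(\omega):=\omega\min\{\log4,\ 1-\log\omega\}.
\]
Therefore
\[
\log w+S-m\ge-\sum_iv_i\log v_i+\sum_l\psi(\omega_l)-m .
\]
For $m=1$, the right-hand side is zero. For $m=2,\dots,5$, take $v_m=2/3$ and divide the remaining third equally among the other weights. To four decimal places, the right-hand side is then $0.5607$, $0.7770$, $0.8937$ and $0.9703$, and in each case it exceeds $\gamma(m)$.

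For an integer $m>5$, keep only the last five terms of $w$ and apply the case $m=5$. By \eqref{log}, each earlier span makes a non-negative contribution $y-1-\log\chi(y)$ to the left-hand side of \eqref{gamma}.

Finally, let $i<m<i+1$ for an integer $i\ge1$, and hold the $i+1$ spans fixed. Then $w$ is affine in $m$, so the left-hand side of \eqref{gamma} is concave in $m$. The bound holds at $m=i+1$. It also holds at $m=i$, where the last span only increases $S$. Hence it holds in between.

\medskip\noindent\emph{Step 4: Completing the proof.}
By \eqref{gamma} and the inequality $e^x\ge q(1+x-\log q)$,
\[
w+qS\ge e^{\gamma(m)+m-S}+qS\ge q\big(1+\gamma(m)+m-\log q\big).
\]
So \eqref{linear} follows if $\gamma(m)\ge g(m)$, where
\[
g(m)=\log\frac{6(m+1)}{11}+\frac{11m}{6(m+1)}-\frac m6-1 .
\]
For $m\ge1$, the function $g$ is concave with $|g''|\le17/24$. On a unit interval it therefore exceeds its chord by at most $17/192<0.089$. The table shows that $\gamma-g\ge0.089$ at $m=1,\dots,5$, so $\gamma\ge g$ on $[1,5]$. Moreover, $g(6)<0.912$, $0<g'(6)<0.014$ and $g'(7)<0$. By concavity, $g<0.93$ everywhere, so $\gamma\ge g$ for $m\ge5$ as well. This proves \eqref{linear}, and with it the lemma.
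\end{proof}

\end{document}
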